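# Learning from Others and the Significance of Natural Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg and Levine show that an estimated treatment effect contains a "learning effect" when success and failure teach agents how much their effort matters. They suggest that this effect is small if agents can first learn from others. We determine how small it can be in a sequential version of their linear-quadratic model, with a continuous prior, where agents can observe their predecessors' noisy outcomes but not their treatments. For a treatment with no effect on preferences, we prove a sharp asymptotic lower bound on the bias of difference-in-differences that holds for every observation network and disclosure rule. With normal noise, and moderate ranges of success probabilities and initial efforts, the expected bias is at least two standard errors and the $t$-statistic exceeds two at least half of the time. We also show that when all outcomes are public and carry enough logistic noise, a moderately negative preference effect is offset permanently, and the estimate converges to zero.

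## 1. Introduction

A natural experiment can inform its subjects as well as the researcher. Fudenberg and Levine [4] consider treatments that consist of success or failure at a task requiring effort. Winners infer that effort pays and losers that it does not, so the estimated treatment effect is the sum of a preference effect and a positive learning effect. They argue that the learning effect should be small when agents can draw on the experience of others beforehand (their Section 5.6). They also argue that a negative preference effect hidden by learning should emerge once the treatment is in wide use (their Section 3.2).

This paper asks how far these conclusions extend when treatments are private, as with confidential reviews or audits. An agent can then learn from others only through their behavior. But their behavior is informative only to the extent that it responds to their treatments, and this response is what the econometrician estimates. If there is no preference effect, the learning effect is the only channel through which information spreads.

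We study a sequence of $n$ agents, each facing the two-period problem of [4], with common costs and a common continuous prior. A mediator sees the same noisy changes in outcomes as the econometrician, and may pass on any information about them. Our main result, Theorem 2, concerns the case of no preference effect. It gives a lower bound on the limiting ratio of the bias of difference-in-differences to its standard error, and constructs a disclosure rule that attains the bound exactly.

With normal noise the bound is large enough to matter (Theorem 3). Suppose agents hear from others after their first effort, and success probabilities lie between $1/8$ and $7/8$. Then in large samples the expected bias is at least two standard errors, and the $t$-statistic exceeds two with probability at least one half, whatever the disclosure rule and the variance of the noise. The same holds when agents hear from others beforehand, if success probabilities lie between $1/4$ and $3/4$ and initial efforts vary by at most a factor of two. These probabilities and expectations average over the prior.

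We also analyze the case where all outcomes are public (Theorem 1). A positive preference effect is then estimated with negligible bias, while a zero effect is found significant with probability tending to one. A negative effect that is smaller than the initial learning effect never emerges, provided the log density of the noise is flat enough. Social learning stalls exactly where the two effects cancel.

The underlying tension is that of Grossman and Stiglitz [5]. The closest learning model is due to Vives [15, 16], who showed in a Gaussian setting that public precision grows like $n^{1/3}$ and compared market and team solutions. The exponent in part 2 of Theorem 1 is his. Huang, Strack and Tamuz [8] and Brandl [2] bound the speed of learning on all networks when there are finitely many states and agents act repeatedly. Keeping some agents uninformed for the benefit of the rest is studied by Sgroi [13], Bahar et al. [1] and Immorlica et al. [9]; see also Brandl, Huang and Jain [3]. Our optimal rule combines that idea with the pooling of histories used by Kremer, Mansour and Perry [10]. The stalled beliefs are a form of the confounded learning of McLennan [12] and Smith and Sørensen [14]. Arguments that beliefs cannot cross an uninformative point appear in [12] and in Harrison, Keskin and Zeevi [6]. What we add is the exact bound over all disclosure rules, its consequence for inference, and the almost sure cancellation of a whole interval of preference effects.

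Section 2 sets out the model, and Section 3 states and proves the theorems. Section 4 gives a numerical application, and Section 5 discusses the assumptions. Two technical lemmas are proved in the Appendix.

## 2. Theoretical Framework

### *2.1. The Model*

Agents $i=1,\dots,n$ act in order, and each chooses effort in two periods. Effort $e\in[0,1]$ succeeds with probability $s+f\gamma e$, where $s,f>0$ and $s+f<1$. The effectiveness of effort $\gamma$ is the same for everyone. It is drawn from a common prior with mean $m_0$ and a continuous, strictly positive density $g$ on $\Theta=[\underline\gamma,\overline\gamma]\subseteq[0,1]$.

Success is worth 1, and effort yields a further $u(e-e^2/2)$ less a linear cost. The treatment $D_i\in\{0,1\}$ indicates success in the first period. Marginal cost is $c$ in the first period and $c+\mathcal C(D_i)$ in the second. The agents know these costs, all of which lie in $(f\overline\gamma,\,u+f\underline\gamma)$. As in [4], agents are myopic. An agent with marginal cost $c'$ whose belief about $\gamma$ has mean $m$ therefore chooses

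$$e=1-c'/u+\Gamma m,\qquad \Gamma=f/u. \tag{1}$$

The *preference effect* is $PE=(\mathcal C(0)-\mathcal C(1))/u$.

Agent $i$'s *record* is the change in her measured outcome, $z_i=e_{i2}-e_{i1}+\xi_i$.

**Assumption.** ***(Noise)*** *The $\xi_i$ are i.i.d. and independent of all other primitives, with mean zero, variance $\sigma^2$ and a finite fourth moment. Their density $h$ is positive and continuously differentiable, and $\mathcal J=\int (h')^2/h<\infty$.*

Each agent sees her own treatment and one message. A *disclosure rule* specifies the message to agent $i$ as a measurable function of $z_1,\dots,z_{i-1}$ and an independent randomizing device $U$. The rule is commonly known and may depend on $n$. This includes every network in which agents see some of their predecessors' records. Under *open records* each agent sees all earlier records.

We consider both timings discussed in [4]. Under *early timing* the message arrives before the first effort. Under *late timing* it arrives between the two efforts.

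### *2.2. Learning and Optimal Effort*

Suppose a message induces a belief $\mu$ with mean $m$ and variance $V$. Let $b=b(m)$ be $f$ times first-period effort. The function $b(\cdot)$ is positive and affine, and under late timing it is constant. Fix $a\in(0,1/3]$ such that

$$a\le s+b(m)\gamma\le 1-a\qquad\text{for all }m,\gamma\in\Theta.$$

Define the true probability of success, the perceived probability of success, and the *learning effect* by

$$\pi=s+b\gamma,\qquad q=s+bm,\qquad \ell=\frac{\Gamma bV}{q(1-q)}.$$

A subscript $i$ means that $\mu$ is the belief induced by agent $i$'s message. Thus $\ell_1$ is the learning effect at the prior. Let $\overline\ell$ be the maximum of $\ell$ over all beliefs. The values at $m=\gamma$ are denoted

$$b^*=b(\gamma),\qquad \pi^*=s+b^*\gamma,\qquad v^*=\pi^*(1-\pi^*).$$

Finally, let $r_i=0$ under early timing and $r_i=\Gamma(m_i-m_0)$ under late timing.

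**Lemma 1.** *Up to a known constant, which we drop,*

$$z_i=r_i+PE\cdot D_i+\ell_i(D_i-q_i)+\xi_i.$$

*Hence agent $i$'s treatment effect is $\tau_i=PE+\ell_i$.*

*Proof.* Given the message, $D_i$ has mean $q_i$ and covariance $b_iV_i$ with $\gamma$. A conditional expectation given a binary variable is affine in that variable, so the posterior mean is $m_i+b_iV_i(D_i-q_i)/(q_i(1-q_i))$. Now apply (1). □

Next consider an observer whose information $\mathcal G_k$ consists of $U$ and the first $k$ records. She can reconstruct all messages. Let $h_{id}$ be the density of $z_i$ given $\mathcal G_{i-1}$ and $D_i=d$, evaluated at $z_i$, and put

$$X_i=\frac{b_i(h_{i1}-h_{i0})}{\pi_ih_{i1}+(1-\pi_i)h_{i0}}.$$

The likelihood ratio of state $\gamma+x\in\Theta$ to state $\gamma$ is $1+xX_i\ge a$. Her posterior density at $\gamma+x$ is therefore proportional to

$$g(\gamma+x)\prod_{i\le k}(1+xX_i). \tag{2}$$

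Agents' beliefs are mixtures of such posteriors, so $V_i>0$.

Given $\gamma$, the $X_i$ are martingale differences with $|X_i|\le1/a$. Their conditional variances are $I_i=b_i^2J(\pi_i,\tau_i)$, where

$$J(\pi,\tau)=\int\frac{(h(x-\tau)-h(x))^2}{\pi h(x-\tau)+(1-\pi)h(x)}\,dx.$$

Write $\mathcal I_k=\sum_{i\le k}I_i$, and let $\hat m_k$ and $W_k$ be the observer's posterior mean and variance.

**Lemma 2.**

1. *$J(\pi,\tau)/\tau^2$ extends to a continuous positive function on $[a,1-a]\times\mathbb R$, equal to $\mathcal J$ at $\tau=0$.*
2. *If the noise is normal, then $J(\pi,\tau)\le \dfrac{4}{27a(1-a)^2}\,\dfrac{\tau^2}{\sigma^2}$ on this set.*

**Lemma 3.** *For each interior $\gamma$ and $\eta>0$ there is an $A$, independent of $n$ and of the disclosure rule, with the following property. Conditional on $\gamma$, with probability at least $1-\eta$,*

$$|\mathcal I_kW_k-1|\le\eta\quad\text{and}\quad|\hat m_k-\gamma|\le\eta\qquad\text{for every $k$ with }\mathcal I_k\ge A.$$

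Lemma 2 says that the information in a record is of the order of the squared treatment effect. Lemma 3 says that posterior variance is approximately the inverse of accumulated information, however that information was generated.

We will repeatedly use Kolmogorov's inequality in its stopped form. If $Y$ is a square-integrable martingale that starts at zero and has predictable variation $\langle Y\rangle$, then

$$\Pr\big(|Y_k|\ge x\text{ and }\langle Y\rangle_k\le y\text{ for some }k\big)\le y/x^2. \tag{3}$$

Below, $C$ denotes positive constants that depend only on the primitives. Probabilities include the draw of $\gamma$ unless we condition on it.

## 3. The Econometrician's Problem

### *3.1. Estimation*

The econometrician observes $(D_i,z_i)$ for all $i$ and knows $\sigma$. The difference-in-differences estimate $DID_n$ is the mean record of the winners less that of the losers. If $\bar D$ is the fraction of winners, the conventional standard error is $SE_n=\sigma/\sqrt{n\bar D(1-\bar D)}$. We set all statistics to zero on the exponentially unlikely event that a group is empty.

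The sample version of the weighted average learning effect of [4] is

$$L_n=\frac1n\sum_i\ell_i\left(\frac{D_i(1-q_i)}{\bar D}+\frac{(1-D_i)q_i}{1-\bar D}\right).$$

We call $B_n=L_n/SE_n$ the *bias in standard errors*. By Lemma 1 the $t$-statistic is

$$T_n=\frac{DID_n}{SE_n}=\frac{PE}{SE_n}+B_n+Z_n,\qquad Z_n=\frac{\sum_i(D_i-\bar D)(r_i+\xi_i)}{\sigma\sqrt{n\bar D(1-\bar D)}}.$$

By the martingale law of large numbers, $\bar D\in[a/2,1-a/2]$ with probability tending to one. Under open records this holds eventually almost surely. On this event

$$\frac{1}{C\sqrt n}\sum_i\ell_i\le B_n\le \frac{C}{\sqrt n}\sum_i\ell_i. \tag{4}$$

Under late timing the $D_i$ are i.i.d. given $\gamma$. For any bounded $\alpha_i$ determined by $\gamma$ and $\mathcal G_{i-1}$, we then have

$$\Pr\Big(\Big|\sum_i(D_i-\bar D)\alpha_i\Big|\ge2x,\ \sum_i\alpha_i^2\le y\Big)\le y/x^2. \tag{5}$$

To see this, apply (3) to $\sum(D_i-\pi^*)\alpha_i$ and Chebyshev's inequality to $\bar D-\pi^*$. Note also that $\sum(D_i-\bar D)\alpha_i$ is unchanged when the same quantity is subtracted from every $\alpha_i$. By (3) and (5), $Z_n=O_P(1)$ under either timing and any sequence of rules.

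### *3.2. Open Records*

**Theorem 1.** *Suppose that records are open. The following hold under either timing.*

1. *If $PE>0$, then almost surely $L_n=O(n^{-1}\log n)$ and $B_n\to0$.*
2. *If $PE=0$, then almost surely $\ell_n\sim\big(\Gamma/(3\mathcal Jb^*v^*n)\big)^{1/3}$. Hence $B_n$ has exact order $n^{1/6}$, and $T_n\to\infty$ in probability.*
3. *If $-\ell_1<PE<0$ and $|h'/h|\le1/(4\overline\ell)$, then $\tau_i>0$ for all $i$, $\mathbb E\sum_{i=1}^\infty\tau_i^2<\infty$, and $DID_n\to0$ almost surely. Under late timing, $T_n$ converges in distribution to a standard normal.*

The condition on $h$ in part 3 holds for logistic noise with scale at least $4\overline\ell$. It does not hold for normal noise.

A positive preference effect separates winners from losers forever, so information arrives at a constant rate. With a negative preference effect, the gap closes as the learning effect falls toward $|PE|$, and records cease to reveal anything about treatments. Under late timing the $t$-statistic then behaves as it is supposed to under the null hypothesis. Part 2 shows that when the null is true, it diverges.

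*Proof.* For the first two parts, condition on an interior $\gamma$. With open records $m_{k+1}=\hat m_k$ and $V_{k+1}=W_k$.

To prove part 1, note that $PE\le\tau_i\le PE+\overline\ell$, so $I_i$ is bounded away from zero by Lemma 2. Lemma 3 gives $\ell_i=O(1/i)$ almost surely, and the claim follows from (4).

To prove part 2, we first show that $\mathcal I_k\to\infty$ almost surely. On the event that $\mathcal I_k$ stays bounded, $\sum X_i$ and $\sum X_i^2$ converge almost surely. The logarithm of the product in (2) is then bounded uniformly in $k$ and $x$. So $V_i$, $\ell_i$ and $I_i$ are bounded away from zero, a contradiction.

Lemmas 2 and 3 now give

$$\ell_{k+1}\sim\frac{\Gamma b^*}{v^*\mathcal I_k},\qquad I_{k+1}\sim\mathcal Jb^{*2}\ell_{k+1}^2.$$

Hence $\mathcal I_{k+1}^3-\mathcal I_k^3\to3\mathcal J\Gamma^2b^{*4}/v^{*2}$. Summing over $k$ yields the formula for $\ell_n$. The remaining claims follow from (4) and $Z_n=O_P(1)$.

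To prove part 3, we show by induction that $\tau_i>0$. This holds for $i=1$ by assumption. Suppose $\tau_i>0$, and let $\lambda=\exp(\tau_i/(4\overline\ell))$. The condition on $h$ puts $h_{i1}/h_{i0}$ in $[1/\lambda,\lambda]$. In every state the likelihood of $z_i$ lies between $h_{i0}$ and $h_{i1}$, so

$$1/\lambda\le d\mu_{i+1}/d\mu_i\le\lambda.$$

Since $V=\min_x\int(\gamma-x)^2d\mu$ and $b(m)=\int b(\gamma)\,d\mu$, each of these falls by a factor of at most $\lambda$. Both $q$ and $1-q$ are integrals of positive functions against $\mu\otimes\mu$. Each therefore rises by a factor of at most $\lambda^2$, and only one of them can rise. Thus

$$\ell_{i+1}\ge\ell_i\lambda^{-4}>\ell_i(1-\tau_i/\overline\ell)\ge\ell_i-\tau_i=-PE,$$

which completes the induction.

It follows that $V_i\ge1/C$ for all $i$. Bayes law gives

$$m_{i+1}-m_i=\frac{V_ib_i(h_{i1}-h_{i0})}{q_ih_{i1}+(1-q_i)h_{i0}}.$$

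Given $\mathcal G_{i-1}$, this has second moment $V_i^2b_i^2J(q_i,\tau_i)\ge\tau_i^2/C$. As $m_i$ is a bounded martingale, $\mathbb E\sum\tau_i^2<\infty$.

Write $z_i=\alpha_i+\tau_iD_i+\xi_i$ with $\alpha_i=r_i-\ell_iq_i$. Almost surely $\tau_i\to0$ and $m_i$ converges, so $\alpha_i$ converges. The mean of $\xi_i$ in each group tends to zero almost surely, and hence $DID_n\to0$.

Finally, suppose timing is late. Square summability gives $\sum_{i\le n}\tau_i=o(\sqrt n)$ almost surely. Apply (5) to $(\alpha_i-\alpha_k)\mathbf 1\{i>k\}$, and let first $n$ and then $k$ grow. This gives $\sum(D_i-\bar D)\alpha_i=o_P(\sqrt n)$. Only the $\xi_i$ contribute to the limit of $T_n$, and the central limit theorem applies because the pairs $(D_i,\xi_i)$ are i.i.d. given $\gamma$. □

### *3.3. The Smallest Possible Bias*

For the rest of this section $PE=0$. Theorem 1 shows that full disclosure then makes $B_n$ diverge. A mediator can do better by withholding information from some agents, and we now determine by how much.

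For a state $\gamma$ and a belief $\mu$ with $V>0$, define

$$I=b^2J(\pi,\ell),\qquad w=\frac{\pi(1-q)}{\pi^*}+\frac{(1-\pi)q}{1-\pi^*}.$$

Here $I$ is the information that an agent with belief $\mu$ generates. Her expected contribution to $nL_n$ is $w\ell$ when the fraction of winners is $\pi^*$. Under late timing $w=1$. Let

$$\Lambda(\gamma)=\sup_\mu\frac{I}{w\ell},\qquad t^*(\gamma)=\frac2\sigma\sqrt{\frac{\Gamma b^*}{\Lambda(\gamma)}}.$$

By Lemma 2, $I/(w\ell)$ extends continuously to the compact set of feasible $(\gamma,m,V)$. So $\Lambda$ and $t^*$ are continuous and positive on $\Theta$.

**Theorem 2.** *Suppose that $PE=0$. The following hold under either timing.*

1. *Take any sequence of disclosure rules, and let $(\gamma,B,T)$ be any subsequential limit in distribution of $(\gamma,B_n,T_n)$, with infinite values allowed. Then*

$$\mathbb E\left[\frac{t^*(\gamma)^2}{B^2}\right]\le1, \tag{6}$$

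   *and $T$ is distributed as $B+Z$, where $Z$ is standard normal and independent of $B$.*

2. *There is a sequence of disclosure rules for which $B_n\to t^*(\gamma)$ in probability.*

So a bias of $t^*(\gamma)$ standard errors is attainable. No rule can do better with positive probability unless it also does worse with positive probability.

To understand the formula, let $G$ be the total contribution to $nL_n$ of the poorly informed agents. They generate at most $\Lambda G$ units of information, which leaves each of the others with a learning effect of about $\Gamma b^*/(v^*\Lambda G)$ or more. The sum $G+n\Gamma b^*/(v^*\Lambda G)$ is smallest when its two terms are equal, and this gives $t^*$. The proof must allow for a mediator who adapts to the records and pools different histories.

*Proof of part 1.* Fix $K$ and let $E_K$ be the event $\sum_i\ell_i\le K\sqrt n$. An estimate holds "on $E_K$" if it holds after multiplication by the indicator of $E_K$.

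*Step 1: Most agents are informed.* Each agent is Bayesian, so

$$\mathbb E\big[(\gamma-m_i)^2/V_i\big]=1. \tag{7}$$

Since $V_i\le C\ell_i$, the Cauchy–Schwarz inequality shows that on $E_K$

$$\frac1n\sum_i|m_i-\gamma|\le\Big(\frac1n\sum_iV_i\Big)^{1/2}\Big(\frac1n\sum_i\frac{(\gamma-m_i)^2}{V_i}\Big)^{1/2}=O_P(n^{-1/4}). \tag{8}$$

Call agent $i$ *informed* if $\ell_i\le n^{-1/8}$ and $|m_i-\gamma|\le n^{-1/8}$. On $E_K$ all but $o_P(n)$ agents are informed, and $\bar D=\pi^*+o_P(1)$.

By (3), replacing $D_i$ with $\pi_i$ in the numerators that define $nL_n$ changes it by $O_P(n^{1/4})$ on $E_K$. Hence on $E_K$

$$B_n=\tilde B_n+o_P(1),\qquad\text{where}\quad\tilde B_n=\frac{\sqrt{v^*}}{\sigma\sqrt n}\sum_iw_i\ell_i. \tag{9}$$

Off $E_K$ we have $\tilde B_n\ge K/C$.

*Step 2: Agents know no more than the observer.* Append $\lceil n^{1/4}\rceil$ agents who receive no message and are not in the sample. Let $W$ and $\mathcal I$ be the observer's variance and information after all the records, including theirs. Then $\mathcal I\ge n^{1/4}/C$, so Lemma 3 gives $\mathcal IW\to1$ in probability.

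The observer knows $m_i$ and $V_i$, and her expectation of $(\gamma-m_i)^2$ is at least $W$. By (7),

$$R_n=\frac1n\sum_{i\le n}\frac W{V_i}\qquad\text{satisfies}\qquad\mathbb ER_n\le1.$$

*Step 3: The tradeoff.* Let $H$ be the sum of $w_i\ell_i$ over the informed agents in the sample, and $G$ the sum over the rest of the sample. We work on $E_K$.

An informed agent has $I_i\le C\ell_i^2\le Cn^{-1/8}\ell_i$, and every agent has $I_i\le\Lambda w_i\ell_i$. Thus

$$\mathcal I\le\Lambda G+o(\sqrt n).$$

Uniformly over informed agents, $w_i\ell_i=(1+o(1))\Gamma b^*V_i/v^*$. The inequality between arithmetic and harmonic means then gives

$$H\ge(1-o_P(1))\,\frac{\Gamma b^*}{v^*}\,\frac{nW}{R_n}.$$

Combine these two bounds, using $\mathcal IW\to1$, $H=O(\sqrt n)$ and $R_n=O_P(1)$. The result is $R_n\Lambda GH\ge n\Gamma b^*/v^*-o_P(n)$. Since $(G+H)^2\ge4GH$,

$$R_n\tilde B_n^2\ge t^*(\gamma)^2-o_P(1)\qquad\text{on }E_K.$$

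Off $E_K$ we have $t^{*2}/\tilde B_n^2\le C/K^2$. So for every finite $M$,

$$\limsup_n\mathbb E\min\{M,\,t^{*2}/\tilde B_n^2\}\le1+C/K^2.$$

Letting $K$ and then $M$ grow proves (6) for every limit of $(\gamma,\tilde B_n)$. By (4) and (9), and since $K$ is arbitrary, $(\gamma,B_n)$ has the same limits.

*Step 4: The sampling error.* The mediator reacts to the noise in the records, so the independence of $Z$ and $B$ needs an argument.

We can generate the data in a different order. Given $\gamma$ and $\mathcal G_{i-1}$, draw $z_i$ from its mixture distribution. Then draw an independent uniform $\zeta_i$ and set

$$D_i=\mathbf 1\{\zeta_i\le P_i\},\qquad P_i=\frac{\pi_ih_{i1}}{\pi_ih_{i1}+(1-\pi_i)h_{i0}}.$$

This leaves the joint distribution unchanged. Put $D_i'=\mathbf 1\{\zeta_i\le\pi^*\}$ and $\tilde z_i=z_i-r_i$, and define

$$Z_n'=\frac{\sum_i(D_i'-\pi^*)\tilde z_i}{\big(v^*\sum_i\tilde z_i^2\big)^{1/2}}.$$

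Messages depend on treatments only through records, so given $(\gamma,\mathcal G_n)$ the $D_i'$ are i.i.d. with mean $\pi^*$. Moreover $\max_i|\tilde z_i|=o_P(\sqrt n)$, and

$$\sum_i\tilde z_i^2=n\sigma^2+\sum_i\ell_i^2(D_i-q_i)^2+o_P(n).$$

By Lindeberg's theorem, the conditional law of $Z_n'$ converges in probability to the standard normal. Since $\tilde B_n$ is determined by $(\gamma,\mathcal G_n)$, the two are asymptotically independent.

It remains to compare $Z_n'$ with $Z_n$. The variables

$$(D_i-\pi^*)\xi_i-(D_i'-\pi^*)\tilde z_i=(D_i-D_i')\xi_i-(D_i'-\pi^*)\ell_i(D_i-q_i)$$

are martingale differences given $\gamma$. Given $\gamma$ and the past, $P_i$ has mean $\pi_i$ and variance $\pi_i^2(1-\pi_i)^2J(\pi_i,\ell_i)$. So $D_i\ne D_i'$ has conditional probability at most $C(|m_i-\gamma|+\ell_i)$. Using the fourth moment of $\xi_i$, the differences have conditional variance at most $C(|m_i-\gamma|+\ell_i)^{1/2}$. By (8) and (3), their sum is $o_P(\sqrt n)$ on $E_K$.

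On $E_K$ we also have $\sum\tilde z_i^2=n\sigma^2+o_P(n)$ and $(\bar D-\pi^*)\sum\xi_i=o_P(\sqrt n)$. Under late timing, (5) with $\alpha_i=\Gamma(m_i-\gamma)$ gives $\sum(D_i-\bar D)r_i=o_P(\sqrt n)$ on $E_K$.

Hence $T_n=\tilde B_n+Z_n'+o_P(1)$ on $E_K$. Off $E_K$, both $T_n$ and $\tilde B_n+Z_n'$ are at least $K/C-O_P(1)$, where the error does not depend on $K$. As $K$ is arbitrary, the two have the same limits. □

*Proof of part 2.* For a belief $\mu$ with $V>0$ and a number $\kappa>0$, put

$$t(\gamma;\mu,\kappa)=\frac{\sqrt{v^*}}{\sigma}\left(\kappa w\ell+\frac{\Gamma b^*}{v^*\kappa I}\right).$$

The infimum over $(\mu,\kappa)$ is $t^*(\gamma)$. Fix $\eta>0$. By compactness there are finitely many pairs $(\mu^j,\kappa_j)$ whose functions $t_j=t(\cdot\,;\mu^j,\kappa_j)$ satisfy $\min_jt_j<t^*+\eta$ on $\Theta$.

These functions depend continuously on the mean and variance of $\mu^j$ and on nothing else about it. Every feasible mean and variance are those of a two-point distribution on $\Theta$. After smoothing such distributions, we may assume that $\mu^j$ has density $\psi_jg$. Here the $\psi_j$ are continuous and vanish outside a closed set $\mathcal N$ of prior probability less than $\eta$.

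The rule has three stages.

1. The first $N_1=\lceil n^{2/5}\rceil$ agents receive no message. Let $\tilde\gamma=\hat m_{N_1}$, and let $j^*$ be the first index that minimizes $t_j(\tilde\gamma)$.
2. The next $N_2=\lceil n^{3/4}\rceil$ agents receive messages that are independent given the first stage. Each is told only the label $j$ with probability
$$\frac{\kappa_j\sqrt n\,\mathbf 1\{j=j^*\}+n^{5/8}\psi_j(\tilde\gamma)}{N_2}.$$
For large $n$ these probabilities sum to less than one. An agent who receives no label is shown the first-stage records.
3. The remaining agents are shown all messages and records from the first two stages.

By Lemma 3, $\tilde\gamma\to\gamma$ in probability and $W_{N_1}=O_P(n^{-2/5})$. The probability of label $j$ is proportional to $\psi_j(\tilde\gamma)+O(n^{-1/8})$. By Bayes law, the belief of an agent who receives this label converges weakly to $\mu^j$.

Now fix an interior $\gamma\notin\mathcal N$. With probability tending to one $\tilde\gamma\notin\mathcal N$, so only the label $j^*$ is used, and it is sent to $(\kappa_{j^*}+o_P(1))\sqrt n$ agents. The other agents in the first two stages contribute $O(n^{2/5})+O_P(n^{3/4-2/5})=o_P(\sqrt n)$ to both $\sum\ell_i$ and $\sum I_i$. Therefore

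$$\mathcal I_{N_1+N_2}=\big(\kappa_{j^*}I(\gamma,\mu^{j^*})+o_P(1)\big)\sqrt n.$$

The third-stage agents share one belief, and by Lemma 3 each has

$$w_i\ell_i=(1+o_P(1))\frac{\Gamma b^*}{v^*\,\mathcal I_{N_1+N_2}}.$$

Adding up the three stages,

$$\tilde B_n=t_{j^*}(\gamma)+o_P(1)=\min_jt_j(\gamma)+o_P(1).$$

By (9), $\limsup_n\Pr(|B_n-t^*(\gamma)|>\eta)\le\eta$. Letting $\eta$ tend to zero sufficiently slowly with $n$ completes the proof. □

### *3.4. Bias and Significance*

With normal noise, $t^*$ has a lower bound that involves neither the variance of the noise nor the shape of the prior. Let $e_{\min}$ and $e_{\max}$ be the smallest and largest possible first-period efforts. Put $\theta=1$ under late timing and $\theta=4a(1-a)e_{\min}/e_{\max}$ under early timing.

**Theorem 3.** *Suppose that $PE=0$ and the noise is normal.*

1. *For every $\gamma$ and $\sigma$,*
$$t^*(\gamma)^2\ge\frac{27\,\theta\,a(1-a)^2}{(1-2a)^2}.$$
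2. *Suppose either that timing is late and success probabilities lie in $[1/8,7/8]$, or that timing is early, success probabilities lie in $[1/4,3/4]$ and $e_{\max}\le2e_{\min}$. Then every sequence of disclosure rules satisfies*
$$\liminf_n\mathbb EB_n\ge2,\qquad\liminf_n\Pr(T_n>2)\ge\tfrac12.$$
3. *If timing is late and the success probabilities range exactly over $[a,1-a]$, then $t^*(\gamma)\to2/(1-2a)$ uniformly in $\gamma$ as $\sigma\to\infty$.*

Part 3 shows that no constant above 2 can be a lower bound for all technologies. It also shows that, with noisy outcomes, a narrower range of uncertainty raises the limiting bias in standard errors. Each uninformed agent then has a smaller learning effect, but the information she generates falls with its square.

*Proof.* Under belief $\mu$, the variable $s+b\gamma$ has mean $q$ and lies in $[a,1-a]$. Its variance $b^2V$ is therefore at most $(q-a)(1-a-q)=q(1-q)-a(1-a)$. Hence

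$$\rho\equiv\frac{b\ell}{\Gamma}=\frac{b^2V}{q(1-q)}\le(1-2a)^2.$$

From the definition of $t^*$,

$$\frac4{t^*(\gamma)^2}=\sup_\mu\ \rho\cdot\frac{b}{b^*w}\cdot\frac{\sigma^2J(\pi,\ell)}{\ell^2}. \tag{10}$$

Under late timing $b=b^*$ and $w=1$. Under early timing $b^*/b\ge e_{\min}/e_{\max}$, and the Cauchy–Schwarz inequality gives

$$w\ge\big[\pi(1-q)+(1-\pi)q\big]+2\sqrt{\pi(1-\pi)q(1-q)}.$$

Each of the two terms is at least $2a(1-a)$. So under either timing $b^*w/b\ge\theta$, and part 1 follows from Lemma 2.

To prove part 2, note that part 1 gives $t^{*2}>4.59$ in the first case and $t^{*2}>5.69$ in the second. By Theorem 2, every limit $B$ satisfies $\mathbb E[4/B^2]\le1$. Jensen's inequality gives $\mathbb EB\ge2$, and Fatou's lemma gives the first claim.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $x>0$ put

$$d(x)=\Phi(x-2)-\tfrac12-\phi(0)(1-4/x^2).$$

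The derivative $d'$ has the sign of $3\log(x/2)-(x-2)^2/2$, a concave function that crosses zero upward at $x=2$. So $d$ falls to $d(2)=0$, rises, and then falls to $1/2-\phi(0)>0$. Hence $d\ge0$, and

$$\Pr(T>2)=\mathbb E\Phi(B-2)\ge\tfrac12+\phi(0)\big(1-\mathbb E[4/B^2]\big)\ge\tfrac12.$$

To prove part 3, observe that the last factor in (10) depends only on $\pi$ and $\ell/\sigma$. By Lemma 2 it tends to 1 uniformly as $\sigma\to\infty$. The bound $\rho\le(1-2a)^2$ is attained by the belief that puts equal weight on $\underline\gamma$ and $\overline\gamma$. □

## 4. An Application

Consider a hypothetical firm that gives its workers confidential pass-or-fail reviews. After the reviews, workers choose their next effort in turn, and may learn how the measured performance of earlier colleagues changed. This is late timing.

Let $\gamma$ be uniform on $[0,1]$, and take $s=1/3$, $f=1/2$, $u=1$ and $c=7/12$. First-period effort is $2/3$, and the pass rate ranges from $1/3$ to $2/3$. Direct calculation gives $\ell_1=1/18$ and $\overline\ell=1/6$.

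Suppose first that passing has no effect on costs and the noise is normal. Theorem 3 gives $t^*\ge6$, so in large samples the expected bias is at least six standard errors. Since $x^2\Phi(2-x)\le2.04$ for $x>0$, inequality (6) gives $\Pr(T\le2)\le2.04/36$. An analyst with access to the personnel files therefore finds a significant positive effect with limiting probability above $0.94$, however the firm shares performance data.

Suppose instead that passing makes workers complacent, so that $\mathcal C(0)=0$ and $0<\mathcal C(1)<1/18$. Let records be open and the noise be logistic with scale at least $2/3$. By Theorem 1 the estimate converges to zero, and a five percent test rejects with limiting probability five percent. The analyst usually reports an effect in the first case, where preferences are unchanged, and usually reports none in the second.

## 5. Discussion

### *5.1. Publishing Treatments*

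Our results depend on treatments being private, so they do not apply to publicly observed elections or bombing raids. They do show how many treatments must be disclosed.

The proof of Lemma 3 uses only that the likelihood has the form (2) with bounded martingale differences, and this remains true when some $D_i$ are observed. Suppose each agent is told the treatments of her predecessors among the first $k$ agents. Then $\sum_i\ell_i=O_P(\log k+n/k)$, so $B_n\to0$ in probability whenever $k/\sqrt n\to\infty$. Conversely, showing the mediator the treatments of a predetermined set of $o(\sqrt n)$ agents adds only $o(\sqrt n)$ to $\mathcal I$ in Step 3, and (6) is unchanged.

### *5.2. Priors with Two States*

Theorem 2 uses the continuous prior. With the two states of [4], posterior variance falls exponentially in the number of uninformed agents. A sufficiently large multiple of $\log n$ such agents, observed by everyone else, then makes the bias negligible.

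The proof of part 3 of Theorem 1 does not use the prior density. Permanent cancellation therefore occurs for every nondegenerate common prior, including one with two states.

### *5.3. Other Estimators and Other Data*

The constants in Theorems 2 and 3 are for difference-in-differences, and they assume that the mediator and the econometrician see the same records. A regression discontinuity estimate based on a shrinking window has a larger standard error, and we do not claim the same bound for it. Nor do the theorems rule out a structural estimator that models the learning effect and subtracts it.

## 6. Conclusion

Learning from others can make the learning effect small in absolute terms, as Fudenberg and Levine suggest. In our model, when treatments are private and there is no preference effect, it cannot make the learning effect small relative to the standard error. Open records can also leave a negative preference effect hidden indefinitely. A researcher who appeals to the subjects' experience to dismiss the learning effect should therefore check whether they could see other people's treatments or only their behavior.

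## References

[1] Gal Bahar, Itai Arieli, Rann Smorodinsky, and Moshe Tennenholtz. Multi-issue social learning. arXiv:1605.02489, 2016.

[2] Florian Brandl. The social learning barrier. arXiv:2504.12136, 2025.

[3] Florian Brandl, Wanying Huang, and Atulya Jain. On the inefficiency of social learning. arXiv:2602.08812, 2026.

[4] Drew Fudenberg and David K. Levine. Learning in games and the interpretation of natural experiments. Working paper, version of 11/09/2019.

[5] Sanford J. Grossman and Joseph E. Stiglitz. On the impossibility of informationally efficient markets. *American Economic Review*, 70(3):393–408, 1980.

[6] J. Michael Harrison, N. Bora Keskin, and Assaf Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586, 2012.

[7] Nils Lid Hjort and David Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

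[8] Wanying Huang, Philipp Strack, and Omer Tamuz. Learning in repeated interactions on networks. *Econometrica*, 92(1):1–27, 2024.

[9] Nicole Immorlica, Jieming Mao, Aleksandrs Slivkins, and Zhiwei Steven Wu. Incentivizing exploration with selective data disclosure. arXiv:1811.06026, 2018.

[10] Ilan Kremer, Yishay Mansour, and Motty Perry. Implementing the "wisdom of the crowd." *Journal of Political Economy*, 122(5):988–1012, 2014.

[11] Robert S. Liptser and Albert N. Shiryaev. *Statistics of Random Processes I: General Theory.* Springer, second edition, 2001.

[12] Andrew McLennan. Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control*, 7(3):331–347, 1984.

[13] Daniel Sgroi. Optimizing information in the herd: Guinea pigs, profits, and welfare. *Games and Economic Behavior*, 39(1):137–166, 2002.

[14] Lones Smith and Peter Sørensen. Pathological outcomes of observational learning. *Econometrica*, 68(2):371–398, 2000.

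[15] Xavier Vives. How fast do rational agents learn? *Review of Economic Studies*, 60(2):329–347, 1993.

[16] Xavier Vives. Learning from others: A welfare analysis. *Games and Economic Behavior*, 20(2):177–200, 1997.

## Appendix: Information and Posterior Variance

*Proof of Lemma 2.* Write $h_\tau=h(\cdot-\tau)$. Then

$$\frac{J(\pi,\tau)}{\tau^2}=\int\left(\frac{\sqrt{h_\tau}-\sqrt h}{\tau}\right)^2\frac{(\sqrt{h_\tau}+\sqrt h)^2}{\pi h_\tau+(1-\pi)h}.$$

Since $(\sqrt h)'\in L^2$, the difference quotient is continuous in $\tau$ as an element of $L^2$, with limit $-(\sqrt h)'$ at zero. The second factor is at most $2/a$, is pointwise continuous in $(\pi,\tau)$, and equals 4 at $\tau=0$. This proves continuity and gives the value $4\int((\sqrt h)')^2=\mathcal J$. Positivity holds because no density is constant or equal to a nontrivial translate of itself.

For part 2, let $D$ be Bernoulli with mean $\pi$, and let $Y_t$ be $Dt$ plus an independent standard Brownian motion. The posterior $P_t=\Pr(D=1\mid Y_{t'},\,t'\le t)$ depends on the path only through $Y_t$. It satisfies $dP_t=P_t(1-P_t)\,d\beta_t$ for a Brownian motion $\beta$ ([11], Chapter 9). Observing $\tau D+\xi$ is equivalent to observing $Y_{t_0}$ with $t_0=\tau^2/\sigma^2$. Therefore

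$$\pi^2(1-\pi)^2J(\pi,\tau)=\operatorname{Var}P_{t_0}=\int_0^{t_0}\mathbb E\big[P_t^2(1-P_t)^2\big]dt.$$

Let $\Psi(p)$ equal $4p/27$ on $[0,1/3]$, $p^2(1-p)^2$ on $[1/3,2/3]$, and $4(1-p)/27$ on $[2/3,1]$. This function is concave, and it is at least $p^2(1-p)^2$ because $p(1-p)^2\le4/27$. Since $\mathbb EP_t=\pi$, Jensen's inequality bounds the integral by $t_0\Psi(\pi)$. Finally, on $[a,1-a]$ the ratio $\Psi(\pi)/(\pi^2(1-\pi)^2)$ is largest at the endpoints, where it equals $4/(27a(1-a)^2)$. □

*Proof of Lemma 3.* We use concavity of the log likelihood in the manner of Hjort and Pollard [7].

Condition on $\gamma$, and let $S_k=\sum_{i\le k}X_i$ and $Q_k=\sum_{i\le k}X_i^2$. The martingales $S_k$ and $Q_k-\mathcal I_k$ have predictable variation at most $\mathcal I_k/a^2$. Apply (3) with $y=2^{j+1}A/a^2$ and $x=(2^jA)^{3/5}$, and sum over $j\ge0$. Outside an event of probability at most $CA^{-1/5}$,

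$$|S_k|\le\mathcal I_k^{3/5}\quad\text{and}\quad|Q_k-\mathcal I_k|\le\mathcal I_k^{3/5}\qquad\text{whenever }\mathcal I_k\ge A. \tag{11}$$

It now suffices to show that $\mathcal IW\to1$ and $\hat m\to\gamma$ along any deterministic sequence of histories that satisfy the two inequalities in (11) and have $\mathcal I\to\infty$. We drop the index $k$.

Along such a sequence $Q\sim\mathcal I$, and $x_0=S/Q=O(Q^{-2/5})$. The log likelihood $\mathcal L(x)=\sum_i\log(1+xX_i)$ is concave, and near zero

$$\mathcal L(x)=xS-x^2Q/2+O(|x|^3Q).$$

Hence, uniformly for $y$ in bounded sets,

$$\mathcal L(x_0+y/\sqrt Q)-\mathcal L(x_0)=-y^2/2+O(Q^{-1/5}).$$

By concavity, the left side is eventually at most $-|y|/4$ at all points of its domain with $|y|\ge1$. The prior density is bounded, and it is continuous and positive at $\gamma$.

By (2) and dominated convergence, the posterior mean and variance of $y=\sqrt Q\,(x-x_0)$ tend to 0 and 1. So $QW\to1$ and $\hat m\to\gamma$. □
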